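# Learning Rate and Risk Aversion: A Simple Proof of the Theorem of Niv, Joel, Meilijson and Ruppin

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns from its own rewards may come to avoid a variable option that pays as well, on average, as a constant one. Niv, Joel, Meilijson, and Ruppin (2002) proved this for a learner that keeps an exponentially weighted average of its rewards. Suppose that the rewards are stationary and ergodic, that equal estimates lead to equal choice probabilities, and that the reciprocal of the choice function is convex. Then the variable option is chosen at most half of the time, and its frequency is nonincreasing in the learning rate. We give a simpler proof. When a fast and a slow learner receive the same reward, it cancels from one linear combination of their estimates. As a result, a certain convex function of one real variable takes the same value at two negative points. Its value at 1 is therefore at least its value at 0, which is the required comparison. The argument also gives the strict inequalities under strict convexity and nondegeneracy, and a finite-time bound for arbitrary reward sequences.

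## 1 Introduction

A forager learns about a food source only by visiting it. A low estimate discourages the visits that would correct it, and so lasts longer than a high one. This asymmetry offers an explanation for experiments such as those of Real (1991), in which bumblebees preferred constant flowers to variable flowers of the same mean yield. It also raises a mathematical question: **why should faster learning strengthen the preference for the constant source?**

March (1996) obtained risk aversion in simulations of adaptive learners, and Denrell and March (2001) called the underlying bias the hot stove effect. Denrell (2007, 2024) developed its theory, and Oyarzun and Sarin (2013) characterized learning rules that favor safer actions. The closest work to ours is that of Niv et al. (2002), whose main theorem orders risk aversion by learning rate.

Their proof has two parts. A count of waiting times expresses the frequency of risky choices through the distribution of the learner's estimate. The substantial part then shows that a faster learner has a riskier estimate. For this they introduce infinitely many time shifts of the fast estimate, supply a particular probability vector, and rearrange a double series to identify the resulting mixture with the slow estimate. They finish with a lemma on mixtures and the equivalences of Rothschild and Stiglitz (1970). For exchangeable rewards one could instead pass to a limit in the majorization inequality of Marshall and Proschan (1965). That route leaves the work to the cited inequality and does not cover general stationary rewards.

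We keep the count of waiting times and replace the substantial part. **For stationary rewards, the comparison of two learning rates follows from a single update and the monotonicity of the slopes of a convex function.** No mixture has to be found or summed, and no theorem on stochastic orders is used.

Section 2 specifies the model. Section 3.1 states the theorem, section 3.2 illustrates the argument, and section 3.3 gives its finite-time form. Section 4 discusses related ideas. Complete proofs are in the Appendix.

## 2 The Model

On each trial a bee visits either a constant flower or a variable flower. The constant flower pays $\mu$, and the bee's estimate for it is $\mu$. The variable flower pays $R_n$ on its $n$th visit. The bee's estimate for it, called its weight, changes only on these visits:

$$W_{n+1}(\eta)=(1-\eta)W_n(\eta)+\eta R_{n+1}, \tag{1}$$

where $0<\eta<1$ is the learning rate. Except in section 3.3, the sequence $(R_n)_{n\in\mathbb Z}$ is strictly stationary, with $E|R_0|<\infty$ and $ER_0=\mu$. It need not be independent or bounded. Following Niv et al., we consider the steady state

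$$W_n(\eta)=\eta\sum_{k\ge0}(1-\eta)^kR_{n-k}. \tag{2}$$

This series converges almost surely and in $L^1$, and has mean $\mu$.

Let $I$ be an open interval, possibly $\mathbb R$, that almost surely contains the weights. When the current weight is $w$, the bee chooses the variable flower with probability $p(w)$, using fresh randomness independent of the rewards. Here $p:I\to(0,1]$ satisfies $p(\mu)=\tfrac12$. We write $f(\eta)$ for the long-run fraction of trials spent on the variable flower.

Taking $I$ open loses nothing in the foraging problem. If nonconstant ergodic rewards lie in an interval, then (2) can equal an endpoint only when all past rewards do, and this has probability zero.

Stationarity is implicit in Niv et al. They describe the rewards as identically distributed, but their proof treats time shifts of (2) as identically distributed and applies the ergodic theorem. Equal marginal distributions alone would not suffice. If $X$ is a fair random sign, $R_0=X$, and $R_{-k}=-X$ for $k\ge1$, then $W_0(\eta)=(2\eta-1)X$. This is random at $\eta=\tfrac14$ and constant at $\eta=\tfrac12$.

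## 3 Results

### 3.1 Ordering of Risk Aversion

**Theorem** (Niv et al., 2002): *Let the rewards be stationary with finite mean $\mu$, and let $0<\beta<\alpha<1$.*

*(a) The faster learner has the riskier weight: for every convex $\phi:I\to\mathbb R$,*

$$E\phi(W_0(\beta))\le E\phi(W_0(\alpha)).$$

*(b) If the rewards are also ergodic and $1/p$ is convex, then the long-run frequencies exist almost surely, are nonrandom, and satisfy*

$$f(\alpha)\le f(\beta)\le\tfrac12 .$$

*(c) If, in addition, $1/p$ is strictly convex and $R_0$ is not almost surely constant, then $f(\beta)<\tfrac12$, and $f(\alpha)<f(\beta)$ unless both are zero.*

The function $1/p$ is strictly convex whenever $p$ is concave and strictly increasing. It is also strictly convex for the logistic rule, where $1/p(w)=1+e^{-m(w-\mu)}$ with $m>0$. Some extra condition is needed in (c), since an affine $1/p$ gives $f\equiv\tfrac12$ by equation (4) below. Zero frequencies cannot occur if $p$ is bounded away from zero.

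### 3.2 Cancellation of the Reward

The argument is visible in an example. Give the same rewards to a learner with rate $\tfrac12$ and weight $A$, and to a learner with rate $\tfrac14$ and weight $B$. After a further reward $R$, their weights are $A'=\tfrac12A+\tfrac12R$ and $B'=\tfrac34B+\tfrac14R$. Whatever the value of $R$,

$$B'-(A'-B')=B-\tfrac12(A-B).$$

In the steady state, $(A',B')$ has the same law as $(A,B)$. Thus, for a convex $\phi$ with finite expectations, the convex function

$$g(t)=E\phi\big(B+t(A-B)\big)$$

satisfies $g(-1)=g(-\tfrac12)$. It cannot decrease to the right of $-\tfrac12$, so $E\phi(B)=g(0)\le g(1)=E\phi(A)$. **For any other pair of rates, only the two negative numbers change.**

### 3.3 Robustness to Changing Rewards

The cancellation holds for each individual reward, so it also applies outside the steady state.

**Proposition:** *Let $1/p$ be convex and $0<\beta<\alpha<1$. Fix any sequence $R_1,R_2,\dots$ in the closure of $I$, and start both learners in (1) from the same weight $w\in I$. Let $\tau_N(\eta)$ be the expected number of trials needed to complete $N$ visits to the variable flower. Then, for every $N\ge1$,*

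$$\tau_N(\alpha)\ \ge\ \tau_N(\beta)-\Big(\frac1\beta-\frac1\alpha\Big)\Big(\frac1{p(w)}-1\Big). \tag{3}$$

The correction depends on neither $N$ nor the rewards. For the rates of section 3.2 and an initially indifferent bee, it is two trials.

## 4 Discussion

The proof of Niv et al. represents the slow weight as an average of the fast learner's entire history. The present proof uses only the line through the two current weights. In the steady state, this line contains two random variables with the same law, both lying beyond the slow weight as seen from the fast one. Convexity then determines the direction in which risk increases.

The two proofs are algebraically related. With $A_n=W_n(\alpha)$, $B_n=W_n(\beta)$ and $C_n=(\alpha B_n-\beta A_n)/(\alpha-\beta)$, the cancellation can be written as $C_{n+1}=(1-\beta)C_n+\beta A_n$. Iterating this into the infinite past recovers their mixture. Our argument makes both the iteration and the inequality for infinite mixtures unnecessary.

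The ingredients have precedents in other fields. Exponential smoothing is a resolvent of the time shift, and the cancellation is a form of the resolvent identity. Monotonicity of a convex function along a segment is the idea behind the firmly nonexpansive maps of Bruck (1973), which include resolvents (see also Bruck & Reich, 1977). There the convex function is a norm. Our contribution is to use this kind of reasoning to compare two learning rates.

In summary, the ordering theorem rests on one cancellation and one comparison of slopes. Taking expectations gives the steady-state result, and summing over visits gives the finite-time bound.

## APPENDIX

### Mathematical Analysis: Comparing Two Learners

We begin with the count of waiting times, which is due to Niv et al. For this step, assume the hypotheses of (b). Let $T_n$ be the number of trials after the $n$th visit to the variable flower, up to and including the next such visit. The weight is unchanged during this wait. Hence, given the rewards, the $T_n$ are independent geometric variables with means $1/p(W_n(\eta))$.

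We can generate $T_n$ as a fixed function of $W_n(\eta)$ and $U_n$, where the $U_n$ are i.i.d. uniform variables independent of the rewards. A stationary ergodic sequence paired with an independent i.i.d. sequence is stationary and ergodic (Petersen, 1983, ch. 2), and therefore so is $(T_n)$. Birkhoff's theorem states that the averages of a nonnegative stationary ergodic sequence converge almost surely to its mean, finite or not. Thus $S_N=T_0+\dots+T_{N-1}$ satisfies $S_N/N\to E[1/p(W_0(\eta))]$. Between trials $S_N$ and $S_{N+1}$, the fraction of visits to the variable flower lies between $N/S_{N+1}$ and $(N+1)/S_N$. Consequently

$$f(\eta)=\frac{1}{E\big[1/p(W_0(\eta))\big]},\qquad\text{with } 1/\infty=0. \tag{4}$$

Next we compare the risks of the two weights. A convex function on $I$ has an affine lower bound, so the expectations below are well defined in $(-\infty,\infty]$.

**Lemma:** *For stationary integrable rewards, $0<\beta<\alpha<1$, and convex $\phi:I\to\mathbb R$,*

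$$E\phi(W_0(\beta))\le E\phi(W_0(\alpha)).$$

*If $\phi$ is strictly convex and the two sides are finite and equal, then almost surely all the $R_n$ are equal.*

**Proof:** Write $A_n=W_n(\alpha)$, $B_n=W_n(\beta)$ and $Z_n(t)=B_n+t(A_n-B_n)$. Eliminating the reward from the two updates (1) gives

$$\alpha B_{n+1}-\beta A_{n+1}=\alpha(1-\beta)B_n-\beta(1-\alpha)A_n .$$

After division by $\alpha-\beta$, this reads

$$Z_{n+1}(t_0)=Z_n(t_1),\qquad\text{where}\quad t_0=-\frac{\beta}{\alpha-\beta}\ <\ t_1=(1-\alpha)t_0\ <\ 0. \tag{5}$$

First let $\phi$ be convex and Lipschitz on $\mathbb R$. Then $g(t)=E\phi(Z_0(t))$ is finite and convex. By stationarity and (5),

$$g(t_0)=E\phi(Z_1(t_0))=g(t_1).$$

Hence $g$ is nondecreasing to the right of $t_1$, and in particular on $[0,1]$. The required inequality is $g(0)\le g(1)$.

A general convex $\phi$ on $I$ is an increasing limit of such functions: enumerate the rationals in $I$ and take the maximum of supporting lines at the first $k$ of them. Since $Z_0(t)\in I$ for $0\le t\le1$, monotone convergence shows that $g$ is again nondecreasing on $[0,1]$.

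Finally, if $g(0)=g(1)<\infty$, then $g(\tfrac12)=\tfrac12[g(0)+g(1)]$. For strictly convex $\phi$ this forces $A_0=B_0$ almost surely, and so $A_n=B_n$ for all $n$ by stationarity. Subtracting the two updates gives $R_{n+1}=A_n$, and then (1) gives $A_{n+1}=A_n$. Thus all the rewards are equal. ∎

**Proof of the Theorem:** Part (a) is the Lemma. For (b), take $\phi=1/p$. Jensen's inequality and the Lemma give

$$2=\phi(\mu)\le E\phi(W_0(\beta))\le E\phi(W_0(\alpha)),$$

and (4) turns this into $f(\alpha)\le f(\beta)\le\tfrac12$.

For (c), an ergodic sequence whose terms are all equal is almost surely constant. The equality case of the Lemma therefore excludes $f(\alpha)=f(\beta)>0$. Applying this to the rates $\beta/2<\beta$ shows that either $f(\beta)=0$ or $f(\beta)<f(\beta/2)\le\tfrac12$. ∎

The finite-time bound uses a sum in place of the expectation.

**Proof of the Proposition:** Keep the notation of the Lemma, now with $A_0=B_0=w$ and $\phi=1/p$. The weights stay in $I$, and (5) still holds because it uses only (1).

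We have $Z_0(t_0)=w\in I$. Whenever $Z_n(t_0)\in I$, the whole segment from $Z_n(t_0)$ to $Z_n(1)=A_n$ lies in $I$, including the point $Z_n(t_1)=Z_{n+1}(t_0)$. By induction,

$$G(t)=\sum_{n=0}^{N-1}\phi(Z_n(t))$$

is a well-defined convex function on $[t_0,1]$. Adding the mean waiting times gives $G(0)=\tau_N(\beta)$ and $G(1)=\tau_N(\alpha)$. Comparing slopes, and telescoping by (5), we obtain

$$G(1)-G(0)\ \ge\ \frac{G(t_1)-G(t_0)}{t_1-t_0}
=\Big(\frac1\beta-\frac1\alpha\Big)\big[\phi(Z_N(t_0))-\phi(w)\big].$$

Since $\phi\ge1$, inequality (3) follows. ∎
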